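# Complex-to-Real Random Features Dominate Real Ones at Every Moment Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make polynomial kernels usable on large datasets. Wacker, Ohana and Filippone proved that Complex-to-Real (CtR) Rademacher features have at most the variance of real Rademacher features of the same dimension, under a sign condition that non-negative inputs satisfy. Variance, however, says little about rare large errors or about the spectral error of a kernel matrix. In this work, we extend their theorem to mixed central moments of every order, and hence to every even Schatten norm. We prove that 1) on each non-negative dataset, CtR features are at least as accurate at all orders, 2) on correlated data that is not concentrated on a few coordinates, they remain so against a real sketch whose dimension is larger by a factor exponential in the degree, and 3) this factor is optimal up to 2 for Gaussian weights, and asymptotically so for Rademacher weights on flat inputs.

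## 1. Introduction

The polynomial kernel $k(x,y)=(x^\top y)^p$ captures interactions between $p$ coordinates of inputs in $\mathbb R^d$. Its exact feature map is usually too large to form, so it is replaced by a sketch whose features are products of $p$ random projections (Kar & Karnick, 2012).

Wacker et al. (2022) draw complex projections and output the real and imaginary parts of each product. Their main result, Theorem 4.1, compares this CtR-sketch with the real Rademacher sketch of the same output dimension. The CtR variance is no larger whenever

$$a:=\sum_{i\ne j}x_ix_jy_iy_j\ge0 .$$

Their Theorem 4.2 gives the same conclusion for Gaussian weights and all inputs. Products of projections have heavy tails, however, and high-probability and spectral guarantees depend on moments of high order. The two theorems leave open which sketch is better in that respect on a given dataset.

In this work, we derive an exact formula for the gap between the sketches at every order (Section 4.1). Its second-order case is the variance comparison above. We then show that one complex row is worth exponentially many real rows at higher orders as well (Section 4.2), and apply this to kernel matrices (Section 4.3). Section 5 shows in which respects these results are optimal.

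## 2. Related Work

Complex polynomial sketches were analyzed by Wacker et al. (2024). The published version of the CtR paper (Wacker et al., 2023) adds sharp worst-case bounds on the absolute moments of one row and derives concentration bounds from them. These are separate upper bounds for the two sketches, so they do not order the actual errors on given inputs.

Meyer & Avron (2023) compute variances of real and complex Kronecker trace estimators, with worst cases of order $3^p$ and $2^p$. Sharma et al. (2026) prove a variance bound of order $2^p$ for a CtR version of TensorSketch (Pham & Pagh, 2013). Chen et al. (2026) compare variances of real, complex and quaternion Gaussian probes. We know of no earlier input-by-input comparison of CtR and real kernel estimates beyond second order.

Recursive and tensor train sketches (Ahle et al., 2020; Cazeaux et al., 2026) avoid exponential dependence on $p$ through a different architecture. Our results concern product sketches and do not improve those embedding dimensions.

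Several of our tools have classical sources. In Wick expansions, complex Gaussians produce only orientable diagrams, while real Gaussians also produce non-orientable ones (see Bryc & Pierce, 2009; Gurau, 2014). Theorem 4.3(i) applies this principle. Our Rademacher counterpart resembles the relation between $\mathbb Z_4$-flows and $\mathbb Z_2^2$-flows (Tutte, 1954). The exponential gains use switchings, a standard counting method (e.g., McKay, 1985). Frenkel (2008) proved related inequalities between hafnians and permanents under different hypotheses.

## 3. Preliminaries

We treat homogeneous kernels, since an offset can be appended to the inputs as an extra coordinate. We write $[m]=\{1,\dots,m\}$.

### 3.1. Real and Complex-to-Real Sketches

A real row and a complex row give the unbiased estimates

$$X(x,y)=\prod_{h=1}^p(w_h^\top x)(w_h^\top y),\qquad Z(x,y)=\prod_{h=1}^p(z_h^\top x)\overline{(z_h^\top y)} .$$

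All weights are independent. *Rademacher* weights are uniform on $\{\pm1\}$ for $w_h$ and on $\{\pm1,\pm\mathrm i\}$ for $z_h$. *Gaussian* weights are $\mathcal N(0,1)$ and $\mathcal{CN}(0,1)$, respectively.

The estimate $\hat k_{\rm R}$ averages $D'$ independent copies of $X$ and uses $D'$ real features. The estimate $\hat k_{\rm CtR}$ averages $D$ independent copies of $\operatorname{Re}Z$ and uses $2D$ real features. Equal dimension thus means $D'=2D$.

For unit vectors with $t=x^\top y$, the Rademacher variances are (Wacker et al., 2022, Section A.2)

$$\mathbb V[X]=(1+2a)^p-t^{2p},\qquad \mathbb V[\operatorname{Re}Z]=\tfrac12\big((1+a)^p+(t^2+a)^p\big)-t^{2p}.\tag{1}$$

The Gaussian variances are obtained by replacing $a$ with $t^2$.

### 3.2. Mixed Central Moments

Fix $m\ge2$ input pairs $(x_r,y_r)$, with repetitions allowed, and let $k_r=k(x_r,y_r)$. We compare

$$M_{\rm CtR}(D)=\mathbb E\prod_{r=1}^m\big(\hat k_{\rm CtR}(x_r,y_r)-k_r\big),\qquad M_{\rm R}(D')=\mathbb E\prod_{r=1}^m\big(\hat k_{\rm R}(x_r,y_r)-k_r\big).$$

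Multiplying an input by a positive number rescales both sides equally, so non-zero inputs may be normalized.

For $B\subseteq[m]$, we write $\mu_{\rm CtR}(B)$, $\mu_{\rm R}(B)$ and $\mu_{\rm R,2}(B)$ for the same expectations with the product restricted to $r\in B$, and with $D=1$, $D'=1$ and $D'=2$, respectively.

## 4. Higher Moments of Complex-to-Real Sketches

### 4.1. Moments in Closed Form

We first define the higher-order analogs of $a$. A *labelling* $I$ assigns a pair $(i_r,j_r)\in[d]^2$ to each $r\in B$. Let

$$\nu(I)=\prod_{r\in B}(x_r)_{i_r}(y_r)_{j_r},\qquad L(I)=\Big\{s\in\mathbb F_2^B:\ \sum_{r\in B}(-1)^{s_r}(e_{i_r}-e_{j_r})\equiv0 \pmod 4\Big\}.$$

The set $L(I)$ is empty or an affine subspace (Section A.2). For a non-empty affine subspace $L\subseteq\mathbb F_2^B$, define

$$a_L=\sum_{I:\,L(I)=L}\nu(I).$$

Given such subspaces $L_1,\dots,L_p$, let $H$ be the intersection of their direction spaces. We call the tuple *admissible* if $H$ contains no standard basis vector.

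**Proposition 4.1 (Moment gap)** *For Rademacher weights and arbitrary real inputs, with both sums over admissible tuples,*

$$\mu_{\rm CtR}(B)=2^{-|B|}\sum_{L_1\cap\dots\cap L_p\ne\emptyset}|H|\prod_{h=1}^p a_{L_h},$$

$$\mu_{\rm R,2}(B)-\mu_{\rm CtR}(B)=2^{-|B|}\sum_{L_1\cap\dots\cap L_p=\emptyset}|H|\prod_{h=1}^p a_{L_h}.\tag{2}$$

**Proof** See Section A.2.

We say that the *sign condition* holds if $a_L\ge0$ for all $B\subseteq[m]$ with $|B|\ge2$ and all such $L$. Non-negative inputs always satisfy it.

For $m=2$ and two copies of $(x,y)$, only $\mathbb F_2^2$, $\{01,10\}$ and $\{00,11\}$ occur. Their coefficients are $(x^\top y)^2$, $\sum_{i\ne j}x_i^2y_j^2$ and $a$. The sign condition is then exactly $a\ge0$, and Eq. (2) is the variance gap of Wacker et al. (2022, Theorem 4.1).

### 4.2. Moment Reduction of CtR-Sketches

We say that the CtR advantage *holds with base* $\beta\ge1$ if, for all degrees $p$ and all positive integers $D\le D'\le\beta^pD$,

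$$0\le M_{\rm CtR}(D)\le\Big(\frac{D'}{\beta^pD}\Big)^{m/2}M_{\rm R}(D').\tag{3}$$

In statements about a base, the inputs are unit vectors, and $\rho\in[0,1]$ satisfies $u^\top v\ge\rho$ for all $u,v\in\{x_1,y_1,\dots,x_m,y_m\}$. We set

$$\gamma=\frac{\rho^2}{1+\rho^2}\le\frac12 .$$

Our main result is the following.

**Theorem 4.2 (CtR-Rademacher advantage at every order)** *Let $m\ge2$ and use Rademacher weights.*

*(i) Under the sign condition, and in particular for all non-negative inputs,*
$$0\le M_{\rm CtR}(D)\le M_{\rm R}(2D)\qquad\text{for all }p\text{ and }D.$$

*(ii) Let the inputs be non-negative. Suppose $\theta\in[0,1]$ satisfies $\sum_{i\notin T}u_iv_i\ge\theta\,u^\top v$ for all inputs $u,v$, including $u=v$, and all $T\subseteq[d]$ with $|T|<m$. Then the advantage holds with base*
$$\beta=1+\theta^4\gamma .$$

*(iii) Let the coordinates have arbitrary signs, let $\rho>0$, and suppose $\|u\|_\infty^2\le\tau$ for every input $u$. Then the advantage holds with base*
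$$\beta=(1+\gamma)\big(1-128\,m^2\tau/\rho^2\big),$$
*provided this number is at least $1$.*

**Proof** Part (i) is proven in Section A.2, part (ii) in Section A.3.2 and part (iii) in Section A.3.3.

The parameter $\theta$ is the fraction of an inner product that survives the deletion of its $m-1$ largest terms. Part (ii) therefore tolerates a few heavy coordinates, such as an offset. For Gaussian weights, the base depends on neither the coordinates nor the order.

**Theorem 4.3 (CtR-Gaussian advantage at every order)** *Let $m\ge2$, use Gaussian weights, and suppose all inner products between inputs are non-negative. Then*

*(i) $0\le M_{\rm CtR}(D)\le M_{\rm R}(2D)$ for all $p$ and $D$;*

*(ii) the advantage holds with base $\beta=1+\gamma=\dfrac{1+2\rho^2}{1+\rho^2}$.*

**Proof** Part (i) is proven in Section A.2 and part (ii) in Section A.3.1.

For even moments of a single kernel estimate, Theorem 4.3 covers all $x,y$, because $y$ may be replaced by $-y$. It also covers the kernel $(x^\top y+1)^p$ on every unit-norm dataset. If that dataset is non-negative, we may take $\rho=1/2$ and $\beta=6/5$.

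### 4.3. Errors of the Kernel Matrix

Let $K$ be the kernel matrix of $N$ points and $\hat K$ its estimate. Let $\|\cdot\|_{S_m}$ be the Schatten $m$-norm.

**Corollary 4.4 (Schatten and spectral error)** *Let $m$ be even, and suppose one part of Theorem 4.2 or 4.3 applies to all choices of $m$ pairs from the dataset. For part (i), put $D'=2D$ and $\eta=1$. Otherwise take $D\le D'\le\beta^pD$ and $\eta=\sqrt{D'/(\beta^pD)}$. Then*

$$\mathbb E\|\hat K_{\rm CtR}-K\|_{S_m}^m\le\eta^m\,\mathbb E\|\hat K_{\rm R}-K\|_{S_m}^m,$$

$$\big(\mathbb E\|\hat K_{\rm CtR}-K\|_{\rm op}^m\big)^{1/m}\le\eta N^{1/m}\big(\mathbb E\|\hat K_{\rm R}-K\|_{\rm op}^m\big)^{1/m}.$$

**Proof** Both error matrices are real and symmetric. For such a matrix, $\|A\|_{S_m}^m=\operatorname{tr}A^m$ is a sum of products of $m$ entries, so the theorems apply term by term. The second claim follows from $\|A\|_{\rm op}\le\|A\|_{S_m}\le N^{1/m}\|A\|_{\rm op}$. ∎

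At equal dimension and for $\beta^p\ge2$, the error thus shrinks by at least the factor $\eta=\sqrt2\,\beta^{-p/2}$. For $m\ge\ln N$, the factor $N^{1/m}$ is at most $e$.

Summing Theorem 4.2(i) over all orders also gives, for non-negative $x,y$, equal dimension and all $u\in\mathbb R$,

$$\mathbb E\,e^{u(\hat k_{\rm CtR}-k)}\le\mathbb E\,e^{|u|(\hat k_{\rm R}-k)}.$$

Every Chernoff bound for the upper tail of the real estimate therefore holds for both tails of the CtR estimate.

## 5. Limits of the CtR Advantage

We begin with Gaussian weights.

**Proposition 5.1 (Optimal number of real rows)** *Use Gaussian weights and unit vectors with $x^\top y=\rho\ge0$. Let $\lambda_*=\mathbb V[X]/\mathbb V[\operatorname{Re}Z]$.*

*(a) We have $\lambda_*\le2(1+\gamma)^p$. Hence the real sketch has smaller variance once $D'>2(1+\gamma)^pD$.*

*(b) Suppose $(1+3\gamma)^p\ge4(1+\gamma)^{2p}$, which holds for $\rho\ge1/2$ and $p\ge14$. Let $D'\ge D$. Then all central moments of $\hat k_{\rm CtR}(x,y)$ are at most those of $\hat k_{\rm R}(x,y)$ if and only if $D'\le\lambda_*D$.*

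**Proof** See Section B.1.

So the range of $D'$ in Theorem 4.3(ii) is optimal up to a factor $2$ for every $\rho$ and $p$. Under the hypothesis of (b), the variance comparison decides all higher orders.

The factor-$2$ statement carries over asymptotically to Theorem 4.2(ii) and (iii). Fix $m$ and $\rho>0$, repeat each coordinate many times, and renormalize. Then $\theta\to1$, $\tau\to0$, and the variances in Eq. (1) tend to the Gaussian ones.

The next result explains the hypotheses in the Rademacher case.

**Proposition 5.2 (Rademacher obstructions)** *Use Rademacher weights, with all $m$ pairs equal to $(x,y)$.*

*(a) Let $x=y=(1,\dots,1)/\sqrt d$ with $d\ge3$. If $D'>2D$, then $M_{\rm CtR}(D)>M_{\rm R}(D')$ for all large $m$.*

*(b) For the same inputs and even $m\ge d\ge32$, the advantage holds with no base above $4^{d/m}$.*

*(c) There are inputs with $a>0$ such that, for $p=6$, we have $M_{\rm CtR}(1)>M_{\rm R}(2)$ for all large even $m$.*

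**Proof** See Section B.2.

By (a), the value $2D$ in Theorem 4.2(i) cannot be raised even to $2D+1$. For the flat input, Theorem 4.2(ii) gives a base bounded away from $1$ for $m\le d/2$, and (b) shows that this range has the right order. By (c), the condition $a\ge0$ alone does not suffice at all orders.

Wacker et al. (2022, Theorem 4.1) also show that Rademacher weights minimize the CtR variance. This part does not extend to higher orders. For $x=e_1$ and $y=e_2$, weights uniform on the unit circle give $\mathbb E(\operatorname{Re}Z)^4=3/8$, whereas Rademacher weights give $1/2$.

## 6. Conclusion

The variance advantage of CtR-sketches is the second-order case of a comparison that holds at every order and for whole kernel matrices. On correlated data the advantage is exponential in the degree, and we determined its base for Gaussian weights and, in the limit of flat inputs, for Rademacher weights.

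Our results compare moments, and do not order tail probabilities pointwise. The best Rademacher base in the presence of heavy coordinates remains open, as does the extension to sketches with dependent rows such as TensorSRHT.

## A. Moments of Complex-to-Real Sketches

### A.1. The structure of CtR moments

We first reduce all comparisons to single rows.

**Lemma A.1** *Let $\xi,\xi'$ be centered random vectors in $\mathbb R^m$, with mixed moments $\mu(B)=\mathbb E\prod_{r\in B}\xi_r$ and likewise $\mu'(B)$. Suppose $\lambda\ge1$ and*
$$0\le\lambda^{|B|-1}\mu(B)\le\mu'(B)\qquad\text{for all }|B|\ge2 .$$
*Let $M(D)$ and $M'(D')$ be the expected products of all $m$ coordinates of the averages of $D$ and $D'$ independent copies. Then, for $D\le D'\le\lambda D$,*
$$0\le M(D)\le\big(D'/(\lambda D)\big)^{m/2}M'(D').$$

**Proof** Expand the product and group the indices that use the same copy. This gives

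$$M(D)=\sum_{\mathcal P}\Big[\prod_{j=0}^{|\mathcal P|-1}\big(1-j/D\big)_+\Big]D^{|\mathcal P|-m}\prod_{B\in\mathcal P}\mu(B),$$

where $\mathcal P$ runs over the partitions of $[m]$ without singletons. The bracket is non-decreasing in $D$, and $\prod\mu(B)\le\lambda^{|\mathcal P|-m}\prod\mu'(B)$. Each term is therefore non-negative and at most $(D'/(\lambda D))^{m-|\mathcal P|}$ times the corresponding term of $M'(D')$. Finally, $m-|\mathcal P|\ge m/2$. ∎

From now on, fix $B\subseteq[m]$ and let $b=|B|$. Each $r\in B$ has two *legs*: an $x$-leg carrying $x_r$ and a $y$-leg carrying $y_r$. Let $v_\ell$ be the vector carried by leg $\ell$. For a set $Q$ of disjoint pairs of legs, put

$$\alpha(Q)=\prod_{\{\ell,\ell'\}\in Q}v_\ell^\top v_{\ell'} .$$

The pair formed by the two legs of $r$ is the *loop* at $r$.

For $s\in\mathbb F_2^B$, let $Z_r^s$ be $Z(x_r,y_r)$ if $s_r=0$ and its conjugate otherwise. Let $X^{(0)},X^{(1)}$ be independent real rows. Then

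$$\mu_{\rm CtR}(B)=2^{-b}\sum_s\mu_s(B),\qquad \mu_s(B):=\mathbb E\prod_{r\in B}(Z_r^s-k_r),\tag{4}$$

$$\mu_{\rm R,2}(B)=2^{-b}\sum_s\mathbb E\prod_{r\in B}\big(X^{(s_r)}(x_r,y_r)-k_r\big).\tag{5}$$

In Eq. (4), the vector $s$ splits the legs into two *sides*, conjugated and unconjugated. Each $r$ has one leg on each side. A set of legs is *one-sided* if it lies within one side. A pair that is not one-sided is a *cross pair*. In particular, loops are cross pairs.

### A.2. Gaussian and Rademacher expansions

**Gaussian weights.** Wick's formula expresses the expectation of a product of centered jointly Gaussian variables as the sum, over perfect matchings, of the products of pair expectations. For a perfect matching $\sigma$ of the legs, let $O(\sigma)$ be the set of $r\in B$ whose loop is not in $\sigma$. Call $(\sigma_1,\dots,\sigma_p)$ *covering* if $\bigcup_hO(\sigma_h)=B$.

When we expand the centered product, selecting $k_r$ has the same effect as forcing the loop at $r$ in all $p$ matchings. Inclusion–exclusion thus gives

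$$\mu_{\rm R}(B)=\sum_{\text{covering}}\ \prod_h\alpha(\sigma_h),\qquad \mu_s(B)=\sum_{\substack{\text{covering,}\\ \text{cross pairs only}}}\prod_h\alpha(\sigma_h).\tag{6}$$

The terms of Eq. (5) expand in the same way, with pairs allowed only between legs that use the same row.

Fix a covering tuple. It contributes to Eq. (5) for those $s$ that satisfy $s_r+s_{r'}=0$ whenever a leg of $r$ is matched to a leg of $r'$. It contributes to Eq. (4) for the solutions of the same linear system with a different right-hand side, namely $1$ for two $x$-legs or two $y$-legs and $0$ otherwise. The second system has either no solution or as many as the first.

All weights are non-negative under the hypothesis of Theorem 4.3, so $0\le\mu_{\rm CtR}(B)\le\mu_{\rm R,2}(B)$. We now regard $2D$ real rows as $D$ averages of two rows. Lemma A.1 with $\lambda=1$ proves Theorem 4.3(i). ∎

**Rademacher weights.** A labelling gives each leg a label in $[d]$. We also allow *partial* labellings $C$, whose weight $\nu(C)$ is the product of $(v_\ell)_{C(\ell)}$ over the labelled legs. We use the following terms.

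- $C$ is *even* if each label occurs an even number of times.
- $C$ is *balanced* for $s$ if, for each label, its numbers of occurrences on the two sides agree modulo $4$. Balanced labellings are even.
- $O(C)$ is obtained from $B$ by removing each $r$ whose two legs are both labelled and have the same label. Extending $C$ can only shrink $O(C)$.

A full labelling $I$ is balanced for $s$ exactly when $s\in L(I)$. Covering tuples of labellings are defined as for matchings.

Expand $X(x_r,y_r)$ and $Z(x_r,y_r)$ in coordinates. The weights have modulus one, so the terms in which the two labels agree in all $p$ factors sum to $k_r$. Centering removes exactly these terms. A monomial in the real weights has mean $1$ if its labelling is even, and $0$ otherwise. The same holds for complex weights with "balanced" in place of "even". Hence

$$\mu_{\rm R}(B)=\sum_{\substack{\text{covering,}\\ \text{all even}}}\prod_h\nu(I_h),\qquad \mu_s(B)=\sum_{\substack{\text{covering,}\\ \text{all balanced}}}\prod_h\nu(I_h).\tag{7}$$

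For a labelling $I$, put $u_r=e_{i_r}-e_{j_r}$ and define the subspace

$$H(I)=\Big\{s\in\mathbb F_2^B:\ \sum_{r:\,s_r=1}u_r\equiv0\pmod2\Big\}.$$

If $I$ is not even, then $L(I)=\emptyset$. If $I$ is even, the multigraph with edges $\{i_r,j_r\}$ has even degrees and hence an Eulerian orientation. This gives $s^0$ with $\sum_r(-1)^{s_r^0}u_r=0$. For every $s$,

$$\sum_r(-1)^{s_r^0+s_r}u_r=-2\sum_{r:\,s_r=1}(-1)^{s_r^0}u_r ,$$

which vanishes modulo $4$ exactly when $s\in H(I)$. Thus $L(I)=s^0+H(I)$.

The $r$-th basis vector lies in $H(I)$ exactly when $i_r=j_r$. So a tuple of even labellings is covering exactly when $(L(I_1),\dots,L(I_p))$ is admissible.

A covering tuple contributes to Eq. (5) when each $I_h$ is even on each of the two rows. This means that all $I_h$ are even and $s\in H=\bigcap_hH(I_h)$. It contributes to Eq. (4) when $s\in\bigcap_hL(I_h)$, a set that is empty or a coset of $H$. Grouping the labellings by $L(I_h)$ proves Proposition 4.1.

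Under the sign condition, we obtain $0\le\mu_{\rm CtR}(B)\le\mu_{\rm R,2}(B)$. Lemma A.1 with $\lambda=1$ proves Theorem 4.2(i). ∎

### A.3. The exponential advantage over real sketches

Throughout this section, $s$ is fixed and the legs carry unit vectors with inner products at least $\rho$.

A *switching* $S$ of size $n$ consists of $2n$ disjoint cross pairs, grouped into $n$ unordered couples. Let $\alpha(S)$ be the weight of these $2n$ pairs. Each couple has two legs on each side. Pairing the same-side legs within each couple gives a set $Q(S)$ with $n$ pairs on each side. From $c$ given disjoint cross pairs, one can form $\binom c{2n}(2n-1)!!$ switchings of size $n$.

**Lemma A.2** *If $Q$ consists of $n$ disjoint pairs on each side, then*

$$\alpha(Q)\ge\frac{\gamma^n}{n!}\sum_{S:\,Q(S)=Q}\alpha(S).\tag{8}$$

*Moreover, for $0\le u\le1/2$ and integers $c\ge0$,*

$$g_c(u):=\sum_{n\ge0}\binom c{2n}(2n-1)!!\,\frac{u^n}{n!}\ \ge\ (1+u)^{c-1},\tag{9}$$

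*and $g_c(u)^{1/(c-1)}$ is non-decreasing for $c\ge2$.*

**Proof** Take four legs and write $\alpha_{ij}=v_i^\top v_j$. The Cauchy–Schwarz inequality for the matrices $v_1v_2^\top+v_2v_1^\top$ and $v_3v_4^\top+v_4v_3^\top$ gives

$$\alpha_{13}\alpha_{24}+\alpha_{14}\alpha_{23}\le\sqrt{(1+\alpha_{12}^2)(1+\alpha_{34}^2)} .$$

Since $t/\sqrt{1+t^2}$ is increasing, it follows that

$$\alpha_{12}\alpha_{34}\ge\gamma\,(\alpha_{13}\alpha_{24}+\alpha_{14}\alpha_{23}).$$

Choose a bijection between the pairs of $Q$ on the two sides and multiply the $n$ resulting inequalities. Averaging over all $n!$ bijections gives Eq. (8).

For Eq. (9), let $Y=1+\sqrt{2u}\cos\varphi\ge0$ with $\varphi$ uniform on $[0,2\pi]$. Since $\mathbb E\cos^{2n}\varphi=(2n-1)!!/(2^nn!)$, we have $g_c(u)=\mathbb EY^c$. As $\mathbb EY=1$, the number $g_c(u)^{1/(c-1)}$ is the $L^{c-1}$ norm of $Y$ under the probability measure $Y\,d\mathbb P$. It is therefore non-decreasing for $c\ge2$, and it equals $1+u$ at $c=2$. For $c\le1$, Eq. (9) holds because $g_c(u)=1$. ∎

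Below, $F$ denotes any non-negative function on subsets of $B$ that is non-decreasing under inclusion.

#### A.3.1. Gaussian case: Proof of Theorem 4.3(ii)

A perfect matching $\sigma$ consists of cross pairs and a set $Q$ of one-sided pairs, with equally many on each side. Apply Eq. (8) to $Q$. Each resulting term is a perfect matching $\sigma'$ made of cross pairs, together with a switching formed from its pairs. Every such object arises exactly once.

All loops of $\sigma$ are retained, so $O(\sigma')\subseteq O(\sigma)$. Consequently,

$$\sum_\sigma\alpha(\sigma)F(O(\sigma))\ \ge\ g_b(\gamma)\sum_{\sigma'\text{ of cross pairs}}\alpha(\sigma')F(O(\sigma')).$$

In Eq. (6), fix all matchings except $\sigma_h$. The indicator of being covering is then a non-decreasing function of $O(\sigma_h)$, and the other weights are non-negative. We may therefore apply the last inequality to $h=1,\dots,p$ in turn. This gives $\mu_{\rm R}(B)\ge g_b(\gamma)^p\mu_s(B)\ge0$. Averaging over $s$ yields

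$$\mu_{\rm R}(B)\ \ge\ g_b(\gamma)^p\,\mu_{\rm CtR}(B)\ \ge\ (1+\gamma)^{p(b-1)}\mu_{\rm CtR}(B)\ \ge\ 0 .\tag{10}$$

Lemma A.1 with $\lambda=(1+\gamma)^p$ completes the proof. ∎

#### A.3.2. Non-negative Rademacher case: Proof of Theorem 4.2(ii)

Put $\gamma'=\theta^4\gamma$. We prove that

$$\Sigma:=\sum_{J\text{ even}}\nu(J)F(O(J))\ \ge\ (1+\gamma')^{b-1}\sum_{I\text{ balanced}}\nu(I)F(O(I)),\tag{11}$$

where both sums are over full labellings. Applying Eq. (11) to the $p$ factors of Eq. (7) in turn gives

$$\mu_{\rm R}(B)\ge(1+\gamma')^{p(b-1)}\mu_{\rm CtR}(B)\ge0 ,$$

and Lemma A.1 then proves the theorem.

The new difficulty is that a balanced labelling need not decompose into cross pairs with equal labels. It may contain *quadruples*, by which we mean four legs on one side with the same label. All weights below are non-negative, so we may discard terms.

**Fresh extensions.** Let $C$ be a balanced partial labelling, and let $Q$ be a set of disjoint one-sided pairs of unlabelled legs. A *fresh extension* gives each pair of $Q$ one label, such that these labels are distinct and unused by $C$. We need two facts.

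First, the fresh extensions have total weight at least $\theta^{|Q|}\alpha(Q)\nu(C)$. Indeed, label the pairs one at a time. Every label already in use occupies at least two legs, so at most $b-1<m$ labels are forbidden at each step. The hypothesis on $\theta$ then applies.

Second, a fresh extension determines $Q$ and $C$. The pairs of $Q$ are exactly the label classes that violate the balance condition.

**Step 1: Isolating one-sided pairs.** Consider all $(Q,C)$ in which $C$ is a balanced labelling of all legs outside $Q$. Their fresh extensions $J$ are even and all distinct. They satisfy $O(J)=O(C)$, because a one-sided pair is never a loop. Hence

$$\Sigma\ge\sum_{Q,C}\theta^{|Q|}\alpha(Q)\,\nu(C)F(O(C)).\tag{12}$$

**Step 2: Accounting for quadruples.** The number $\alpha(Q)$ is the total weight of the labellings of the legs of $Q$ that are constant on each pair. Among these, keep the fresh extensions to $Q_1$ of balanced labellings $\phi$ of $Q_2$, where $Q=Q_1\sqcup Q_2$ and $\phi$ is constant on each pair. The two facts give

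$$\alpha(Q)\ge\sum_{Q=Q_1\sqcup Q_2}\ \sum_\phi\theta^{|Q_1|}\alpha(Q_1)\nu(\phi).$$

Insert this into Eq. (12) and let $C'=C\cup\phi$. Then $C'$ is a balanced labelling of the legs outside $Q_1$, and $O(C')\subseteq O(C)$. Thus

$$\Sigma\ge\sum_{Q_1,C'}\theta^{2|Q_1|}\alpha(Q_1)\,\nu(C')F(O(C'))\,\psi(C'),\qquad \psi(C')=\sum_{Q_2}\theta^{|Q_2|}.\tag{13}$$

Here $Q_2$ runs over the sets of disjoint one-sided pairs such that $C'$ is constant on each pair and balanced on their union. The remainder of $C'$ is then balanced automatically.

Suppose $C'$ contains $q$ disjoint quadruples. Each can be left out of $Q_2$ or split into two pairs in one of three ways. Therefore

$$\psi(C')\ge(1+3\theta^2)^q\ge(1+\gamma')^{2q},\tag{14}$$

where the last step uses $\gamma'\le\theta^2/2$ and $\theta\le1$.

**Step 3: Switching.** In Eq. (13), keep only those $Q_1$ that have the same number $n$ of pairs on each side. Then $\theta^{2|Q_1|}=\theta^{4n}$. Apply Eq. (8) to $\alpha(Q_1)$, and expand each $\alpha(S)$ over the labellings that are constant on the pairs of $S$.

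Together with $C'$, each such labelling forms a full balanced labelling $I$ with $O(I)\subseteq O(C')$. Conversely, let $I$ be balanced and constant on each pair of a switching $S$. Then $(I,S)$ arises exactly once, namely from $Q_1=Q(S)$ and the restriction $C'=I\setminus S$ of $I$ to the other legs. Writing $n(S)$ for the size of $S$, we obtain

$$\Sigma\ge\sum_{I\text{ balanced}}\nu(I)F(O(I))\sum_{S}\frac{(\gamma')^{n(S)}}{n(S)!}\,\psi(I\setminus S).$$

Fix a balanced $I$. Within each label class, form as many disjoint cross pairs as possible. The remaining legs of the class lie on one side, and their number is divisible by $4$. We thus partition all legs into $c$ cross pairs with equal labels and $q$ quadruples, where $c+2q=b$.

Keep only the switchings formed from these $c$ pairs. The $q$ quadruples then remain in $I\setminus S$. By Eqs. (9) and (14), the inner sum is at least

$$g_c(\gamma')(1+\gamma')^{2q}\ge(1+\gamma')^{c-1+2q}=(1+\gamma')^{b-1}.$$

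This proves Eq. (11). ∎

#### A.3.3. Signed Rademacher case: Proof of Theorem 4.2(iii)

Put $\varepsilon=4m\sqrt\tau/\rho$ and $\delta=4\varepsilon^2$, so that $\beta=(1+\gamma)(1-2\delta)$. The hypothesis $\beta\ge1$ implies $\delta\le1/6$. Hence $\varepsilon<1/4$ and $\tau<1$.

We first take $p=1$. Let $R$ be the Rademacher value of either $\mu_{\rm R}(B)$ or $\mu_s(B)$, and let $G$ be the corresponding Gaussian value. Both are real by Eqs. (6) and (7), and $G\ge0$. We claim that

$$|R-G|\le\delta G.\tag{15}$$

The moment–cumulant formula, with inclusion–exclusion as in Section A.2, gives

$$R=\sum_\pi\prod_{P\in\pi}\Big(\kappa_P\sum_{i=1}^d\prod_{\ell\in P}(v_\ell)_i\Big).$$

Here $\pi$ runs over the partitions of the legs in which no block is a loop. The number $\kappa_P$ is the joint cumulant of $|P|$ copies of one weight, conjugated according to the sides.

Odd cumulants vanish, and $|\kappa_P|\le(|P|-1)!$. For a real sign, this bound says that the Taylor coefficients of $(\log\cosh)'=\tanh$ have modulus at most $1$, which follows by induction from $\tanh'=1-\tanh^2$. A complex weight can be written as $(e^{\mathrm i\pi/4}w+e^{-\mathrm i\pi/4}w')/\sqrt2$ with independent real signs. Its joint cumulants of order $j\ge2$ therefore have modulus at most $2^{1-j/2}(j-1)!$.

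The partitions into pairs contribute exactly $G$. For any other contributing partition, let $U$ be the union of its blocks of size at least $4$, and write $|U|=2n$ with $n\ge2$. For each such block, Cauchy–Schwarz gives

$$\Big|\sum_i\prod_{\ell\in P}(v_\ell)_i\Big|\le\tau^{(|P|-2)/2}\le\tau^{|P|/4}.$$

Counting permutations by their cycles shows that $\prod_P(|P|-1)!$ sums to $(2n)!$ over all partitions of $U$. Hence

$$|R-G|\le\sum_{n\ge2}(2n)!\,\tau^{n/2}\sum_{|U|=2n}G_U ,$$

where $G_U$ is the total weight of the loop-free perfect matchings of the legs outside $U$. In the complex case only cross pairs are allowed, so only sets $U$ with $n$ legs on each side contribute.

The set $U$ itself has at least $n!/3$ allowed loop-free matchings. To see this, split it into two halves, using the sides in the complex case. The bijections between the halves that avoid loops are at least as numerous as the derangements of $n$ objects. Each has weight at least $\rho^n$. A matching of all legs has $\binom bn$ subsets of $n$ pairs, so

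$$\frac{n!}{3}\rho^n\sum_{|U|=2n}G_U\le\binom bnG .$$

Since $\binom bn(2n)!/n!\le m^n\binom{2n}n\le(4m)^n$, we obtain

$$|R-G|\le3G\sum_{n\ge2}\varepsilon^n\le4\varepsilon^2G ,$$

which is Eq. (15).

For general $p$, write each of the $p$ factors of a row as its mean plus its centered part. For $\mu=\mu_{\rm R}$ or $\mu_s$, with degree-one version $\mu^{(1)}$, this gives

$$\mu(B)=\sum_{B_1\cup\dots\cup B_p=B}\ \prod_{h=1}^p\Big(\mu^{(1)}(B_h)\prod_{r\in B\setminus B_h}x_r^\top y_r\Big).$$

All terms are non-negative. By Eq. (15), each Rademacher moment therefore lies between $(1-\delta)^p$ and $(1+\delta)^p$ times its Gaussian counterpart. Combining this with Eq. (10), we get for Rademacher weights and $b\ge2$

$$\mu_{\rm R}(B)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^p(1+\gamma)^{p(b-1)}\mu_{\rm CtR}(B)\ge\beta^{p(b-1)}\mu_{\rm CtR}(B)\ge0 .$$

Lemma A.1 with $\lambda=\beta^p$ completes the proof. ∎

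## B. Proofs for the Limits of the CtR Advantage

### B.1. Gaussian case: Proof of Proposition 5.1

(a) By Eq. (1) and $(2\rho^2)^p\ge2\rho^{2p}$,

$$\lambda_*=2\,\frac{(1+2\rho^2)^p-\rho^{2p}}{(1+\rho^2)^p+(2\rho^2)^p-2\rho^{2p}}\le2(1+\gamma)^p .$$

The CtR variance is at most the real variance exactly when $D'\le\lambda_*D$.

(b) Necessity follows from the variance. For sufficiency, apply Lemma A.1 with $\lambda=\lambda_*$, which is at least $2$ by Theorem 4.3(i). Its hypothesis is an equality for $b=2$. For $b\ge3$ it follows from Eq. (10), because Lemma A.2 and $g_3(\gamma)=1+3\gamma$ give

$$g_b(\gamma)^{p/(b-1)}\ge(1+3\gamma)^{p/2}\ge2(1+\gamma)^p\ge\lambda_* .$$

Finally, $\rho\ge1/2$ means $1/5\le\gamma\le1/2$. In this range,

$$9(1+3\gamma)-10(1+\gamma)^2=(5\gamma-1)(1-2\gamma)\ge0 ,$$

and $(10/9)^{14}>4$. ∎

### B.2. Rademacher case: Proof of Proposition 5.2

(a) Both errors lie in $[-1,d^p-1]$, and $d^p-1>1$. The top value is attained exactly when every weight vector has equal coordinates. As $m\to\infty$, it follows that

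$$\frac{M_{\rm CtR}(D)}{(d^p-1)^m}\to4^{-(d-1)pD},\qquad\frac{M_{\rm R}(D')}{(d^p-1)^m}\to2^{-(d-1)pD'} .$$

The first limit is larger when $D'>2D$.

(b) Take $D=1$ and let $A=4^{-dp/m}d^p$, so that $A\ge(d/4)^p\ge8$. The event used in (a) gives $\|\hat k_{\rm CtR}\|_{L^m}\ge A$, and hence $\|\hat k_{\rm CtR}-1\|_{L^m}\ge A-1$.

Since $0\le X\le d^p$ and $\mathbb EX=1$, we have $\mathbb EX^j\le d^{p(j-1)}$. Expanding over all partitions $\mathcal P$ of $[m]$ gives

$$\mathbb E\,\hat k_{\rm R}^m\le\sum_{\mathcal P}(d^p/D')^{m-|\mathcal P|}\le(1+md^p/D')^m .$$

The last step builds $\mathcal P$ one element at a time: each element starts a block or joins one of fewer than $m$ existing blocks.

If $D'\ge2m\,4^{dp/m}$, then $\|\hat k_{\rm R}-1\|_{L^m}\le2+A/2<A-1$. For $\beta>4^{d/m}$ and large $p$, the value $D'=\lfloor\beta^p\rfloor$ lies in this range, so Eq. (3) fails.

(c) Take $x=(1,1,1,1,1)$ and $y=(1,1,1,1,-1)$, so that $a=4$ and $k(x,y)=729$. For real signs, $(w^\top x)(w^\top y)\in\{-1,3,15\}$. Hence $|\hat k_{\rm R}|\le15^6=11{,}390{,}625$.

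With positive probability, every $z_h$ equals $(1,1,1,1,\mathrm i)$. In that case,

$$\hat k_{\rm CtR}=\operatorname{Re}\big[(15+8\mathrm i)^6\big]=-23{,}647{,}519 .$$

The CtR error thus has a strictly larger $L^\infty$ norm than the real error. Its $L^m$ norm is therefore larger for all large $m$. ∎
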